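# Stein's test of uniformity on the hypersphere over all tuning parameters and in all dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stein statistic of Axmann, Ebner and García-Portugués for testing uniformity on $\mathcal S^{p-1}$ depends on a tuning parameter $\lambda$. Its weighted chi-square null limit is known for fixed $p$, uniformly over compact sets of $\lambda$. We determine the exact range of $\lambda$ on which this functional approximation holds, with no condition relating $p$ to the sample size $n$. Below an explicit threshold we give a coupling bound with universal constants. At the threshold the approximation fails, and above it the standardized statistic collapses to zero. We then prove that the maximum of the standardized statistic over all $\lambda>0$ has a Gumbel limit along every sequence of dimensions, with explicit normalizing constants. This gives a tuning-free test whose asymptotic level is exact uniformly in the dimension.

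## 1 Introduction

Goodness-of-fit tests built from Stein operators usually come in families, indexed by a parameter that sets the scale at which the data are examined. The best scale depends on the unknown alternative, so one would like to inspect every scale and keep the most significant. Calibrating this procedure requires the joint null law of the whole family.

Let $X_1,\dots,X_n$ be iid on the unit sphere $\mathcal S^{p-1}$, where $n,p\ge2$. The hypothesis $\mathcal H_0$ states that their law is the uniform distribution $\nu$. Axmann, Ebner and García-Portugués (2026), henceforth AEG, proposed the statistic
$$T_n(\lambda)=\frac1n\int_{\mathcal S^{p-1}}\Big(\sum_{i=1}^n\Delta_{\mathcal S^{p-1}}e^{\lambda v^\top X_i}\Big)^2\,\mathrm d\nu(v),\qquad\lambda>0,$$
where $\Delta_{\mathcal S^{p-1}}$ is the Laplace–Beltrami operator. It is a Sobolev statistic in the sense of Giné (1975). Write $q_n(\lambda)$ for $T_n(\lambda)$ standardized by its null mean and variance.

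The null limit theorem of AEG (their Theorem 3.2 and Proposition 3.1) says that, for fixed $p$, the process $q_n$ converges on compact subsets of $(0,\infty)$ to a standardized weighted chi-square process $q_\infty$. We strengthen it in two ways.

1. We bound the distance between the paths of $q_n$ and $q_\infty$ on $(0,\Lambda)$ uniformly in $p$, and give a necessary and sufficient condition on $(n,p,\Lambda)$ for it to vanish. For fixed $p$, the condition is $\Lambda=o(n^{4/(p-1)})$.
2. We find the limit law of $\sup_{\lambda>0}q_n(\lambda)$ for an arbitrary sequence $p=p_n$.

Much is known about a single kernel that changes with $n$. Hall (1984) and Jammalamadaka and Janson (1986) treat shrinking bandwidths. Ebner et al. (2025) and Huang et al. (2023) treat growing dimension. For maxima of finitely many degenerate $U$-statistics, Imai and Koike (2025) give Gaussian approximations that recover the best bandwidth conditions up to logarithms, and Cai and Hu (2026) give Gaussian chaos approximations. For a continuum of Gaussian kernels on $\mathbb R^d$, with $d$ fixed and scale parameter at most $n^{2/d}$, Li and Yuan (2024) bound the maximum by $O_{\mathbb P}(\log\log n)$. These results give neither the exact range of the functional approximation nor the law of the unrestricted maximum.

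Our Gumbel limit is of the type found by Darling and Erdős (1956). Analogues for linear statistics are due to Jaeschke (1979), Bickel and Chernoff (1993), and Armstrong and Kolesár (2018). The use of a weighted coupling to reach such a limit follows Csörgő et al. (1986). The main new ingredient here is a localization bound for the Stein kernel whose constants depend on neither $p$ nor $\lambda$.

Section 2 presents this bound, and Section 3 states the limit theorems. Section 4 relates the threshold to other tests, and Section 5 discusses limitations. The proofs are in Appendix A. Throughout, $c$ and $C$ are positive universal constants that may change from line to line.

## 2 Harmonic decomposition and localization of the kernel

Put $d=p-1$ and $N=\binom n2$. Let $\mu$ be the null law of $X_1^\top X_2$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. Given orthonormal spherical harmonics $Y_{r,k}$ of degree $k$, $1\le r\le d_{k,p}$, define
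$$\phi_k(x^\top y)=d_{k,p}^{-1/2}\sum_rY_{r,k}(x)Y_{r,k}(y).$$
The $\phi_k$ form an orthonormal basis of $L^2(\mu)$. Moreover, $\sum_rY_{r,k}^2\equiv d_{k,p}$ and $|\phi_k|\le d_{k,p}^{1/2}$.

By Lemma 2.1 of AEG,
$$T_n(\lambda)=\frac1n\sum_{i,j=1}^n\psi_\lambda(X_i^\top X_j),\qquad\psi_\lambda=\sum_{k\ge1}b_{k,p}(\lambda)\,d_{k,p}^{1/2}\phi_k,$$
where $b_{k,p}(\lambda)=\big[\Gamma(p/2)(2/\lambda)^{p/2-1}k(k+p-2)\,\mathcal I_{k+p/2-1}(\lambda)\big]^2>0$ and $\mathcal I$ is the modified Bessel function.

For a centered function $h=\sum_{k\ge1}a_k\phi_k$, set
$$Q_nh=\frac1{\sqrt N}\sum_{i<j}h(X_i^\top X_j),\qquad Q_\infty h=\sum_{k\ge1}a_k\frac{Z_k-d_{k,p}}{\sqrt{2d_{k,p}}},\qquad Q_{\mathrm G}h=\sum_{k\ge1}a_kg_k,$$
with independent $Z_k\sim\chi^2_{d_{k,p}}$ and $g_k\sim\mathcal N(0,1)$. Under $\mathcal H_0$, all three maps are linear $L^2$ isometries. This remains true when $h$ takes values in a separable Hilbert space.

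We replace $\lambda$ by the parameter $s=s_p(\lambda)$ defined by
$$\lambda^2=\frac{d^2u}{2(1+u)(1-u)^2},\qquad u=\tanh\frac s{\sqrt d}.\tag{1}$$
The map $s_p$ is an increasing bijection of $(0,\infty)$, and we set $s_p(\infty)=\infty$. Since $s/2\le\lambda^2d^{-3/2}\le se^{4s}/2$, we have $s\to\infty$ exactly when $\lambda/p^{3/4}\to\infty$. With $h_s=\psi_\lambda/\|\psi_\lambda\|$, the two processes of AEG are
$$q_n(\lambda)=Q_nh_s,\qquad q_\infty(\lambda)=Q_\infty h_s.$$

We also regard functions of the inner product $t$ as functions of its Fisher transform $\xi=\sqrt d\operatorname{artanh}t$. Under $\mu$, this variable has density $m(\xi)=m(0)\cosh^{-d}(\xi/\sqrt d)$. The threshold in our results is
$$s^*=s^*_{n,p}=\sqrt d\,\operatorname{arcosh}\big(n^{2/d}\big),\qquad\text{so that}\qquad m(s^*)=m(0)\,n^{-2}.\tag{2}$$
For $\xi\ge0$ we have $\tanh\xi\le-m'(\xi)/m(\xi)\le\xi$. Integrating gives
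$$\frac1\pi\le m(0)\le1,\qquad m(\xi')\le2e^{\xi-\xi'}m(\xi)\quad(0\le\xi\le\xi'),\qquad2\sqrt{\log n}\le s^*\le\log(2n^2).\tag{3}$$

The next lemma shows that the variance of $h_s$ comes from a window of bounded width around $\xi=s$.

**Lemma 2.1.** *There are universal constants $c_0,C_0>0$ such that, for all $p\ge2$, $s>0$ and $\xi\in\mathbb R$,*
$$|\partial_s^jh_s(\xi)|\sqrt{m(\xi)}\le C_0e^{-c_0|\xi-s|},\qquad j=0,1,2.$$

In particular, $h_s$ extends continuously to $s=0$. To describe the behavior for large $s$, let
$$\kappa(u)=1+\frac{2u^2}{1+u},\qquad V_p(s)=\frac12\sqrt{\frac{d+8}{d}\,\kappa\Big(\tanh\frac s{\sqrt d}\Big)}\in\Big[\frac12,\frac3{\sqrt2}\Big].$$

**Lemma 2.2.** *Let $s\to\infty$, and suppose that either (a) $p$ is fixed, or (b) $p\to\infty$ and $u\to u_\infty\in[0,1]$. Then $H_s(x)=h_s(s+x)\sqrt{m(s+x)}$ converges pointwise and in $L^2(\mathbb R)$ to a function $H$ that is nonzero almost everywhere. Locally uniformly in $\tau$,*
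$$\langle h_s,h_{s+\tau}\rangle\to\begin{cases}\cosh(\tau/\sqrt d)^{-(d+8)/2}&\text{in case (a)},\\ \exp\big(-\kappa(u_\infty)\tau^2/8\big)&\text{in case (b)}.\end{cases}$$
*Consequently, $\sup_{p\ge2}\big|\,\|\partial_sh_s\|-V_p(s)\big|\to0$ as $s\to\infty$.*

## 3 Asymptotic results

### 3.1 Functional approximation under $\mathcal H_0$

For $\Lambda\in(0,\infty]$, define
$$\delta_{n,p}(\Lambda)=\inf\mathbb E\Big[1\wedge\sup_{0<\lambda<\Lambda}|q_n(\lambda)-q_\infty(\lambda)|\Big],$$
where the infimum is over all couplings of the two processes on $(0,\Lambda)$.

**Theorem 3.1.** *Assume $\mathcal H_0$.*

*(i) For all $n,p\ge2$ and $D\ge0$, if $s_p(\Lambda)\le s^*-D$, then $\delta_{n,p}(\Lambda)\le Ce^{-cD}$.*

*(ii) For all $n,p\ge2$ and $D\ge0$, if $s_p(\Lambda)=s^*+D$, then $\mathbb E\sup_{\lambda\ge\Lambda}|q_n(\lambda)|\le Ce^{-cD}$.*

*(iii) For arbitrary sequences $p_n\ge2$ and $\Lambda_n\in(0,\infty]$,*
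$$\delta_{n,p_n}(\Lambda_n)\to0\quad\Longleftrightarrow\quad s^*_{n,p_n}-s_{p_n}(\Lambda_n)\to+\infty.\tag{4}$$

For fixed $p$ and $\Lambda$, part (i) recovers Theorem 3.2 and Proposition 3.1 of AEG. It also covers $\lambda\downarrow0$ and gives an error that is polynomially small in $n$.

**Example 3.1.** For fixed $p$, (1) gives $\lambda\sim(d/4)e^{2s/\sqrt d}$. The condition in (4) becomes
$$\Lambda_n=o\big(n^{4/(p-1)}\big).$$
If $p_n\ge(\log n)^2$, then $s^*=2\sqrt{\log n}+o(1)$, and $s=2\lambda^2p_n^{-3/2}+O(1)$ for $s\le s^*$. The condition becomes
$$\sqrt{\log n}-\Lambda_n^2\,p_n^{-3/2}\to+\infty.$$

### 3.2 The maximum over the tuning parameter

Although the approximation ends at $s^*$, the maximum needs no upper bound on $\lambda$.

**Theorem 3.2.** *Assume $\mathcal H_0$. Let $p_n\ge2$ be arbitrary, and let $\Lambda_n\in(0,\infty]$ satisfy $\Lambda_n/p_n^{3/4}\to\infty$. Put*
$$S_n=\min\{s_{p_n}(\Lambda_n),s^*_{n,p_n}\},\qquad L_n=\int_0^{S_n}V_{p_n}(s)\,\mathrm ds,\qquad\ell_n=\sqrt{2\log\frac{L_n}{2\pi}}.$$
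*Then, for every $x\in\mathbb R$,*
$$\mathbb P\Big\{\ell_n\Big(\sup_{0<\lambda<\Lambda_n}q_n(\lambda)-\ell_n\Big)\le x\Big\}\to\exp(-e^{-x}).$$

**Example 3.2.** For $\Lambda_n=\infty$ and $p=p_n$, evaluating the integral gives
$$L_n\sim\begin{cases}\dfrac{\sqrt{2(p+7)}}{p-1}\,\log n,&p/\log n\to0,\\[3mm] \dfrac{\sqrt p}2\displaystyle\int_0^{\sqrt{1-e^{-4/a}}}\frac{\sqrt{\kappa(u)}}{1-u^2}\,\mathrm du,&p/\log n\to a\in(0,\infty),\\[3mm] \sqrt{\log n},&p/\log n\to\infty.\end{cases}$$
These equivalents may replace $L_n$ in the theorem. To first order, the maximum is $\sqrt{2\log\log n}$ in fixed dimension and $\sqrt{\log\log n}$ once $p\ge\log n$.

### 3.3 A tuning-free test

Fix $\alpha\in(0,1)$, take $\Lambda_n=\infty$, and reject $\mathcal H_0$ when
$$\sup_{\lambda>0}q_n(\lambda)>\ell_n-\ell_n^{-1}\log\big(-\log(1-\alpha)\big).\tag{5}$$

**Proposition 3.1.** *The size of the test (5) tends to $\alpha$ uniformly in $p\ge2$. For fixed $p$, the test is consistent against every fixed non-uniform law. For arbitrary $p_n$, its power tends to one along every uniformly bounded sequence of densities $f_n$ with respect to $\nu$ such that*
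$$\liminf_{n\to\infty}\ \ell_n^{-1}\sup_{\lambda>0}\mathbb E_{f_n}[q_n(\lambda)]>1.$$

The last supremum is the optimal value of the oracle tuning criterion in Section 5.2 of AEG.

## 4 Connections to other tests

### 4.1 The packing test

AEG show that, for fixed $n$, letting $\lambda\to\infty$ leads to the test of Cai et al. (2013), which uses the largest inner product. The threshold $s^*$ identifies the scale at which that inner product starts to matter.

Let $\xi_{ij}$ be the Fisher transform of $X_i^\top X_j$, and let $1\le D\le s^*$. By (2) and (3), the expected number of $\xi_{ij}$ above $s^*+D$ is at most $Ce^{-D}$, and the expected number above $s^*-D$ is at least $ce^D$. Under $\mathcal H_0$, the $\xi_{ij}$ are pairwise independent. The inequalities of Markov and Chebyshev therefore give $\max_{i<j}\xi_{ij}=s^*+O_{\mathbb P}(1)$, uniformly in $p$. Thus the chi-square approximation ends when the window of Lemma 2.1 reaches the closest pair of observations.

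### 4.2 Tests for normal mixtures

When $p/\log n\to\infty$, the limiting correlation below the threshold is $e^{-\tau^2/8}$. This is also the large-$s$ correlation of the variables $e^{sg/2}$ with $g\sim\mathcal N(0,1)$. Sums of independent copies of these variables form the mixture score process of Bickel and Chernoff (1993). In this regime, the Stein maximum behaves like a one-sided version of their statistic for $N$ observations. The proofs do not use this analogy, since the $N$ inner products are dependent.

## 5 Discussion

Theorem 3.1 locates the end of the weighted chi-square approximation in every dimension, and Theorem 3.2 removes the need to choose a tuning interval. We have not optimized the exponent in Theorem 3.1, nor identified the limit process inside the window $s=s^*+O(1)$. Theorem 3.2 comes without a rate. Limits of Darling–Erdős type are usually approached slowly, so simulated critical values remain advisable at moderate sample sizes.

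## Appendix A. Proofs

**Proof of Lemma 2.1.**

*Step 1: a product representation.* Let $F(z)={}_0F_1(;p/2;z)$, $F_w(t)=F(w(1+t))$ and $\theta=\lambda^2/2$. Then $\int e^{\lambda v^\top(x+y)}\mathrm d\nu(v)=F_\theta(x^\top y)$. On zonal functions, $\Delta_{\mathcal S^{p-1}}$ acts as $\mathcal L=(1-t^2)\partial_t^2-d\,t\,\partial_t$. Hence $\psi_\lambda=\mathcal L^2F_\theta$, where
$$\mathcal L^2=(1-t^2)^2\partial_t^4-2(d+2)t(1-t^2)\partial_t^3+\big[d(d+2)t^2-2(d+1)(1-t^2)\big]\partial_t^2+d^2t\,\partial_t.\tag{6}$$

The product formula for Bessel functions (DLMF, 10.21.15) gives $F(z)=\prod_{j\ge1}(1+z/z_j)$ with $z_j>0$. Comparing with the power series yields $\sum z_j^{-1}=2/p$ and $\sum z_j^{-2}=8/(p^2(p+2))$. In particular, $z_j\ge d^{3/2}/3$.

For $z>0$, put
$$\pi_j(z)=\frac z{z+z_j},\qquad G=\frac{zF'}F=\sum_j\pi_j,\qquad G_1=zG'=\sum_j\pi_j(1-\pi_j).$$
The function $G$ increases, $G(z)/z$ decreases from $2/p$, and $0\le G_1\le G$. The equation $zF''+(p/2)F'=F$ becomes
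$$z=G^2+\tfrac{d-1}2G+G_1.\tag{7}$$

Let $\beta=du/(2(1-u))$, $z_*=\theta(1+u)$ and $G_*=G(z_*)$. By (1), $z_*=\beta(\beta+d/2)$. The preceding facts give $|z_*-G_*(G_*+d/2)|\le G_*/2$ and $\max\{G_*^2,dG_*/2\}\le z_*\le G_*(G_*+d)$. Therefore
$$|G_*-\beta|\le\tfrac12,\qquad\beta/2\le G_*\le2\beta.\tag{8}$$

*Step 2: localization of $F_\theta$.* Define
$$v_\pm=\frac{1\pm t}{1\pm u},\qquad y=\sqrt d\,(1-v_-)=\frac{\sqrt d\,(t-u)}{1-u},\qquad\omega(v)=v-1-\log v\ge0.$$
Then $\xi-s=\frac{\sqrt d}2\log(v_+/v_-)$ and $|v_+-1|\le1$. Write $F_\theta(t)^2m(\xi)=Ze^{R}$, where $Z=F_\theta(u)^2m(s)$. The product formula and $m(\xi)/m(s)=(v_+v_-)^{d/2}$ give the identity
$$R=-\frac d2\big[\omega(v_+)+\omega(v_-)\big]+2(G_*-\beta)(v_+-1)-2\sum_j\omega\big(1+\pi_j(z_*)(v_+-1)\big).\tag{9}$$
With $a=|v-1|+|\log v|$, we have $d\,\omega(v)\ge cd\min\{a,a^2\}\ge c(\sqrt d\,a-1)$. By (8),
$$R\le C-c|y|-c|\xi-s|.\tag{10}$$

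Now let $s\le\xi\le s+1$. Then $e^{-2/\sqrt d}\le v_-\le1$ and $0\le v_+-1\le2(1-u)/\sqrt d$. Thus $\omega(v_\pm)\le2/d$, and the last term of (9) has modulus at most $G_*(v_+-1)^2\le1$. So $R\ge-4$ on this interval. There we also have $F_\theta'/F_\theta\ge G_*/2\ge\beta/4$ and $1-t^2\ge e^{-2}(1-u)$.

Put $M_j=\langle(-\mathcal L)^jF_\theta,F_\theta\rangle$. These bounds imply
$$M_0\le CZ,\qquad M_1=\int(1-t^2)(F_\theta')^2\,\mathrm d\mu\ge cZ\frac{d^2u^2}{1-u}.$$
Jensen's inequality gives $M_4\ge M_1^4/M_0^3$. Since the nonzero eigenvalues of $-\mathcal L$ are at least $d$, we also have $M_4\ge d^3M_1$.

Let $\bar u=\max\{u,1/(2\sqrt d)\}$ and $K=d^2\bar u^2/(1-u)$. Use the first inequality if $\bar u=u$. Otherwise $K\le d/2$, and we use the second. In both cases,
$$\|\mathcal L^2F_\theta\|=M_4^{1/2}\ge c\sqrt Z\,K^2u/\bar u.\tag{11}$$

*Step 3: complex parameters.* Let $\varrho=\theta/(\sqrt d\,u)$. If $\bar u=u$, then $\varrho\le2\theta$, and otherwise $\varrho\le d^{3/2}\le3z_j$. Consider $w\in\mathbb C$ with $|w-\theta|\le\eta\varrho$, where $\eta\le1/12$ is chosen below. For all $j$ and $t\in[-1,1]$,
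$$|w-\theta|(1+t)\le\tfrac12\big(\theta(1+t)+z_j\big).\tag{12}$$

With $\zeta=w/\theta-1$, we have $F_w(t)=F_\theta(t)\prod_j\big(1+\zeta\pi_j(z_*v_+)\big)$, and $|\zeta\pi_j(z_*v_+)|\le1/2$ by (12). The differences $\pi_j(z_*v_+)-\pi_j(z_*)$ all have the same sign. By the monotonicity of $G$ and $G(z)/z$, their sum has modulus at most $G_*|v_+-1|\le\sqrt d\,u|y|$. Since $|\zeta|\le\eta/(\sqrt d\,u)$, it follows that
$$\Big|\frac{F_w(t)}{F_w(u)}\Big|\le\frac{F_\theta(t)}{F_\theta(u)}\,e^{2\eta|y|}.\tag{13}$$

The function $F_\theta'/F_\theta=\sum_j\theta/(\theta(1+t)+z_j)$ decreases in $t$. For $t\ge-1/2$, it is at most $2G_*\le4\beta$. For $t<-1/2$, it is at most $2\theta/p\le\beta/(1-u)\le2\beta|y|$.

Put $\varepsilon_w=|w|u/(\theta\bar u)\le2$. Differentiating the product and using (12) gives, for $1\le i\le4$,
$$\Big|\frac{F_w^{(i)}}{F_w}\Big|\le\Big(\frac{2|w|}\theta\,\frac{F_\theta'}{F_\theta}\Big)^i\le C\varepsilon_w\Big(\frac{d\bar u(1+|y|)}{1-u}\Big)^i.$$
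Insert this in (6), and use $1-t^2\le2(1-u)(1+|y|)$, $|t|\le2\bar u(1+|y|)$ and $4d\bar u^2\ge1$. The result is
$$|\mathcal L^2F_w|\le C\varepsilon_wK^2(1+|y|)^6|F_w|.\tag{14}$$

*Step 4: conclusion.* The function
$$f_w=\frac{\theta F_\theta(u)}{wF_w(u)}\,\frac{\mathcal L^2F_w}{\|\mathcal L^2F_\theta\|}$$
is holomorphic in $w$ on the disc, because $F_w(u)\ne0$ there and $\mathcal L^2F_0=0$. By (10), (11), (13) and (14), a sufficiently small universal $\eta$ gives
$$|f_w|\sqrt m\le C(1+|y|)^6e^{2\eta|y|+R/2}\le Ce^{-c|\xi-s|}.$$
Cauchy's estimates give the same bound for $\varrho^j\partial_w^jf_w$ at $w=\theta$, for $j\le2$.

With $a=s/\sqrt d$, (1) reads $\theta(s)=d^2(e^{4a}+e^{2a}-1-e^{-2a})/32$. Hence $|\theta'(s)|+|\theta''(s)|\le Cd^{3/2}e^{4a}\le C\varrho$. Finally, $h_{s'}=f_{\theta(s')}/\|f_{\theta(s')}\|$ for $s'$ near $s$. At $s'=s$, the denominator equals one, and its first two derivatives are bounded by $C$. The chain rule finishes the proof. ∎

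**Proof of Lemma 2.2.** Keep the notation above and fix $x=\xi-s$. In both cases, $v_+\to1$, $y$ is bounded, and $\beta\ge s/2\to\infty$. Thus $G=G(z_*v_+)\sim\beta$.

The quantity $(1+t)^iF_\theta^{(i)}/F_\theta$ is the sum of $\pi_{j_1}\cdots\pi_{j_i}$ over ordered tuples of distinct indices. Since $0\le\pi_j\le1$, it eventually lies between $(G-i)^i$ and $G^i$. Hence
$$F_\theta^{(i)}/F_\theta\sim P^i,\qquad P=\frac{du}{2(1-u^2)}.\tag{15}$$

Apply $z\partial_z$ to (7) and use $|zG_1'|\le G_1$. This gives
$$G_1(z_*)=\frac{z_*}{2\beta+d/2+O(1)}\sim\frac\beta{1+u}.$$
So $\sum_j\pi_j(z_*)^2=G_*-G_1(z_*)=\beta\big(u/(1+u)+o(1)\big)$, and (9) becomes
$$R=-\frac d2\big[\omega(v_+)+\omega(v_-)\big]-\frac{u^2(1-u)}{2(1+u)^3}\,y^2+o(1).\tag{16}$$

In case (a), $u\to1$ and $(1-t^2)P\to a:=(d/2)e^{-2x/\sqrt d}$. By (6), (15) and (16), a positive multiple of $H_s$ converges pointwise to
$$\big[a^2-2(d+2)a+d(d+2)\big]\,a^{d/4}e^{-a/2}.\tag{17}$$

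In case (b), $t/u\to1$, $du^2\to\infty$ and $\sqrt d\,(v_\pm-1)\to\pm(1\mp u_\infty)x$. Therefore
$$\frac{\mathcal L^2F_\theta}{(duP)^2F_\theta}\to\frac14-1+1=\frac14,\qquad R\to-\frac{\kappa(u_\infty)x^2}2.$$
So a positive multiple of $H_s$ converges pointwise to $\exp(-\kappa(u_\infty)x^2/4)$.

Each $H_s$ has unit $L^2(\mathbb R)$ norm and is dominated by $C_0e^{-c_0|x|}$. By dominated convergence, $H_s$ converges pointwise and in $L^2$ to the normalized version $H$ of the respective limit. The same holds with $s+\tau$ in place of $s$. Thus
$$\langle h_s,h_{s+\tau}\rangle\to\rho(\tau):=\int H(x)H(x-\tau)\,\mathrm dx.$$
The convergence is locally uniform because $\|\partial_sh_s\|\le C$.

In case (b), this is a Gaussian integral with the stated value. In case (a), (17) equals $|z|^{d/2}\Delta^2e^{-|z|^2/2}$ for $z\in\mathbb R^d$ with $|z|^2=a$. So $\rho(\tau)$ is the normalized $L^2(\mathbb R^d)$ inner product of $\Delta^2e^{-|z|^2/2}$ and its dilation by $e^{\tau/\sqrt d}$. The Fourier transform is proportional to $|z|^4e^{-|z|^2/2}$, and Plancherel's formula gives $\rho(\tau)=\cosh(\tau/\sqrt d)^{-(d+8)/2}$.

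Lemma 2.1 gives
$$\big|\,\|h_{s+\tau}-h_s\|-\tau\|\partial_sh_s\|\,\big|\le C\tau^2,\qquad\tau>0.\tag{18}$$
Hence $\|\partial_sh_s\|^2\to-\rho''(0)$, which is the limit of $V_p(s)^2$ in both cases. Every sequence $(p,s)$ with $s\to\infty$ has a subsequence of type (a) or (b), so the convergence is uniform in $p$. ∎

The theorems need two auxiliary lemmas. For random elements of a separable Hilbert space $(\mathbb H,|\cdot|)$, let
$$\mathcal D(Y,Y')=\sup_\Phi|\mathbb E\Phi(Y)-\mathbb E\Phi(Y')|,$$
where $\Phi$ ranges over $C^3$ functions whose first three derivatives have norm at most one. The first lemma uses Lindeberg's replacement method, as do Huang et al. (2023) and Cai and Hu (2026). The second uses the Gaussian smoothing idea of Yurinskii (1977).

**Lemma A.1.** *Let $\mathbf h=\sum_{k\ge1}\mathbf a_k\phi_k\in L^2(\mu;\mathbb H)$ and $\sigma^2=\int|\mathbf h|^2\mathrm d\mu$. Under $\mathcal H_0$,*
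$$\mathcal D(Q_n\mathbf h,Q_\infty\mathbf h)\le C\Big(\frac{\sigma+\sigma^3}{\sqrt n}+\frac1n\int|\mathbf h|^3\mathrm d\mu\Big),\qquad\mathcal D(Q_\infty\mathbf h,Q_{\mathrm G}\mathbf h)\le C\sigma^2\int|\mathbf h|\,\mathrm d\mu.$$

**Proof.** Let $U_i=(Y_{r,k}(X_i))_{k\ge1,r}$, and let $U_i'$ be independent arrays of iid standard normal variables. For two independent arrays of either kind, the series
$$\mathbf h[A,B]=\sum_{k,r}d_{k,p}^{-1/2}\mathbf a_kA_{r,k}B_{r,k}$$
converges in $L^2$. We have $\mathbf h[U_i,U_j]=\mathbf h(X_i^\top X_j)$.

Replace $U_i$ by $U_i'$, one index at a time. At step $i$, the part of the statistic that changes is $N^{-1/2}R(U_i)$. Here $R(A)=\sum_{j\ne i}\mathbf h[A,A_j]$, and the $A_j$ are the other current arrays.

Given the $A_j$, the vectors $R(U_i)$ and $R(U_i')$ are centered with equal covariance operators, and the second is Gaussian. Its conditional third absolute moment is therefore at most $3^{3/4}$ times that of the first. By Taylor's formula, the step costs at most $CN^{-3/2}\mathbb E|R(U_i)|^3$.

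Given $X_i$, the summands of $R(U_i)$ are independent and centered, each with second moment $\sigma^2$. Their third absolute moments either equal $\int|\mathbf h|^3\mathrm d\mu$ or are at most $C\sigma^3$. Rosenthal's inequality for independent centered Hilbert-valued vectors (Pinelis, 1994) states that
$$\mathbb E\Big|\sum_jY_j\Big|^3\le C\Big(\sum_j\mathbb E|Y_j|^2\Big)^{3/2}+C\sum_j\mathbb E|Y_j|^3.$$
The $n$ steps thus cost at most $C\big(\sigma^3n^{-1/2}+n^{-1}\int|\mathbf h|^3\mathrm d\mu\big)$.

For iid standard normal $g_i$ and $\bar g=n^{-1/2}\sum_ig_i$,
$$N^{-1/2}\sum_{i<j}g_ig_j=\frac{n(\bar g^2-1)-\sum_i(g_i^2-1)}{2\sqrt N}.$$
This differs from $(\bar g^2-1)/\sqrt2$ by a centered variable of variance at most $C/n$. These differences are independent across $(r,k)$. So the fully replaced statistic is within $C\sigma n^{-1/2}$ in $L^2$ of
$$\sum_{k,r}d_{k,p}^{-1/2}\mathbf a_k(\bar g_{r,k}^2-1)/\sqrt2,$$
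which has the law of $Q_\infty\mathbf h$. This proves the first bound.

In the last sum, replace each $(\bar g_{r,k}^2-1)/\sqrt2$ by a standard normal variable. The total cost is at most $C\sum_kd_{k,p}^{-1/2}|\mathbf a_k|^3$. The second bound follows from $|\mathbf a_k|\le d_{k,p}^{1/2}\int|\mathbf h|\,\mathrm d\mu$. ∎

For $J=[A,S]$, let $\mathbb H_J$ be the space of absolutely continuous functions with $|f|^2=f(S)^2+\int_J(f')^2<\infty$. It is the Cameron–Martin space of $W(s)=B(1+S-s)$, where $B$ is standard Brownian motion.

**Lemma A.2.** *Any random elements $Y,Y'$ of $\mathbb H_J$ can be constructed jointly with two copies $W,W'$ of this process so that*
$$\mathbb P\{Y-Y'\ne W'-W\}\le3\mathcal D(Y,Y').$$

**Proof.** For a Borel set $E\subset C(J)$, let $\Phi(f)=\mathbb P\{f+W\in E\}$. The Cameron–Martin formula gives
$$\Phi(f+g)=\mathbb E\big[1_E(f+W)\,e^{I(g)-|g|^2/2}\big],$$
where $I$ is linear and $I(g)\sim\mathcal N(0,|g|^2)$. Expanding in Hermite polynomials shows that $\Phi$ is smooth and that its $j$th derivative has norm at most $\sqrt{j!}$.

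After independent noises are added, the laws of $Y+W$ and $Y'+W'$ are therefore within $3\mathcal D(Y,Y')$ in total variation. Couple these two sums maximally. Then draw $(Y,W)$ and $(Y',W')$ from their conditional laws given the respective sums. ∎

**Proof of Theorem 3.1.**

*(i)* Put $S=s^*-D$, $J=[0,S]$ and $\gamma=\min\{c_0/2,1/24\}$. Let $\mathbf h(\xi)\in\mathbb H_J$ be the function $s\mapsto e^{\gamma(s^*-s)}h_s(\xi)$, and write $x=s^*-|\xi|$. For $s\in J$, we have $s^*-s\le x+|\xi-s|$ and $|\xi-s|\ge(D-x)_+$. Lemma 2.1 thus gives
$$|\mathbf h(\xi)|\sqrt{m(\xi)}\le Ce^{\gamma x-c(D-x)_+}.\tag{19}$$

Let $\tilde{\mathbf h}$ be $\mathbf h1_{\{x\ge0\}}$ minus its mean. By (19), $\int|\mathbf h-\tilde{\mathbf h}|^2\mathrm d\mu\le Ce^{-cD}$. Since $Q_n$ and $Q_\infty$ are isometries, passing from $\mathbf h$ to $\tilde{\mathbf h}$ costs at most $Ce^{-cD}$ in $\mathcal D$.

Next, $\sigma^2=\int|\tilde{\mathbf h}|^2\mathrm d\mu\le Ce^{2\gamma s^*}$, while $n^{-1/2}\le Ce^{-s^*/4}$ by (3). Hence $(\sigma+\sigma^3)n^{-1/2}\le Ce^{-s^*/8}\le Ce^{-D/8}$. For $x\ge0$, (2) and (3) give $n^2m(\xi)\ge ce^x$. Consequently,
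$$\frac1n\int|\tilde{\mathbf h}|^3\mathrm d\mu\le8\int_{|\xi|\le s^*}\frac{(|\mathbf h|\sqrt m)^3}{n\sqrt m}\,\mathrm d\xi\le C\int_0^\infty e^{(3\gamma-1/2)x-c(D-x)_+}\,\mathrm dx\le Ce^{-cD}.$$

Lemma A.1 now yields $\mathcal D(Q_n\mathbf h,Q_\infty\mathbf h)\le Ce^{-cD}$. In the coupling of Lemma A.2, outside an event of probability $Ce^{-cD}$,
$$\sup_{s\in J}|Q_nh_s-Q_\infty h_s|\le e^{-\gamma D}\sup_{s\in J}e^{-\gamma(S-s)}\big(|W(s)|+|W'(s)|\big).$$
The last supremum has expectation at most $C$, which proves (i).

*(ii)* Put $S=s^*+D$. Write $h_s=h_s^{(1)}+h_s^{(2)}$, where the two terms are the centered restrictions of $h_s$ to $\{|\xi|\le s^*\}$ and $\{|\xi|>s^*\}$. On any interval of length at least one,
$$\sup|f|^r\le C\int\big(|f|^r+|f'|^r\big),\qquad r\in\{2,4\}.\tag{20}$$
By (20), the isometry and Lemma 2.1,
$$\mathbb E\sup_{s\ge S}\big(Q_nh_s^{(1)}\big)^2\le C\int_S^\infty\int_{|\xi|\le s^*}e^{-2c_0(s-\xi)}\,\mathrm d\xi\,\mathrm ds\le Ce^{-cD}.$$
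By the triangle inequality, Lemma 2.1, (2) and (3),
$$\mathbb E\sup_{s\ge S}\big|Q_nh_s^{(2)}\big|\le2n\int_{|\xi|>s^*}\sup_{s\ge S}|h_s|\,m\,\mathrm d\xi\le C\int_0^\infty e^{-c_0(D-x)_+-x/2}\,\mathrm dx\le Ce^{-cD}.$$

*(iii)* Sufficiency follows from (i). For necessity, suppose that $s^*-s_p(\Lambda_n)<D$ along a subsequence, for some fixed $D>0$. Take $s=s^*-D\to\infty$ and $h=h_s$, and pass to a further subsequence to which Lemma 2.2 applies.

Lemma 2.1 and (3) give $\int|h|\,\mathrm d\mu\le Ce^{-cs}\to0$. By Lemma A.1, $\mathbb Ee^{\mathrm iQ_\infty h}\to e^{-1/2}$. It suffices to show that $\varphi(\tau)=\mathbb Ee^{\mathrm i\tau Q_nh}$ satisfies $\liminf|\varphi(1)|>e^{-1/2}$.

Write $Q_nh=Y+R(X_1)+R(X_2)+Q'$, where
$$Y=N^{-1/2}h(X_1^\top X_2),\qquad R(v)=N^{-1/2}\sum_{j\ge3}h(v^\top X_j),$$
and $Q'$ depends only on $X_3,\dots,X_n$. For every $v$, $\mathbb ER(v)^2\le2/n$. By exchangeability, for $0\le\tau\le1$,
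$$\varphi'(\tau)=\mathrm iN\,\mathbb E\big[Ye^{\mathrm i\tau(Q_nh-Y)}\big]+\mathrm iN\,\mathbb E\big[Y(e^{\mathrm i\tau Y}-1)e^{\mathrm i\tau(Q_nh-Y)}\big].$$

In the first term, $\mathbb E[Y\mid X_1]=\mathbb E[Y\mid X_2]=0$ allows us to replace both factors $e^{\mathrm i\tau R(X_j)}$ by $e^{\mathrm i\tau R(X_j)}-1$. Its modulus is therefore at most $(2N/n)\mathbb E|Y|\le2\int|h|\,\mathrm d\mu\to0$.

In the second term, $\mathbb E[e^{\mathrm i\tau(Q_nh-Y)}\mid X_1,X_2]=\varphi(\tau)+O(n^{-1/2})$ uniformly, since both quantities are within $Cn^{-1/2}$ of $\mathbb Ee^{\mathrm i\tau Q'}$. Also, $N\mathbb E|Y(e^{\mathrm i\tau Y}-1)|\le1$.

Put $\chi(\tau)=N\mathbb E[e^{\mathrm i\tau Y}-1]$, so that $|\chi|\le1/2$ on $[0,1]$. We have shown that $\varphi'=\chi'\varphi+o(1)$ uniformly on $[0,1]$. Integrating $(\varphi e^{-\chi})'$ gives
$$|\varphi(1)|=\exp\Big(-\tfrac12+N\,\mathbb E\big[\cos Y-1+Y^2/2\big]\Big)+o(1).$$

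The function $\cos y-1+y^2/2$ is nonnegative, and it is at least $c_\varepsilon y^2$ for $|y|>\varepsilon$, with $c_\varepsilon>0$. If $\xi_{12}=s+x$ with $x\ge D$, then $m(\xi_{12})\le n^{-2}$, so $|Y|\ge|H_s(x)|$. Fatou's lemma and Lemma 2.2 give
$$\liminf N\,\mathbb E\big[\cos Y-1+Y^2/2\big]\ge c_\varepsilon\int_D^\infty H^21_{\{|H|>\varepsilon\}}\,\mathrm dx.$$
The right-hand side is positive for small $\varepsilon$. ∎

**Proof of Theorem 3.2.** We have $S_n\to\infty$, $L_n\asymp S_n$ and $\ell_n\sim\sqrt{2\log S_n}$. Put
$$A=(\log S_n)^{3/2},\qquad D=(\log S_n)^{1/2},\qquad S=S_n-D,\qquad J=[A,S],\qquad x_n=\ell_n+x/\ell_n.$$
Then $(L_n/2\pi)e^{-x_n^2/2}\to e^{-x}$.

*Step 1: the Gaussian process.* We use three classical facts about centered, continuous Gaussian processes with unit variance.

- Slepian's inequality: increasing all correlations cannot decrease $\mathbb P\{\max\le z\}$.
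- Rice's bound: if the paths are $C^1$ and the derivative has unit variance, then on an interval of length $T$ we have $\mathbb P\{\max>z\}\le\mathbb P\{\mathcal N(0,1)>z\}+(T/2\pi)e^{-z^2/2}$.
- Suppose the process is stationary, with correlation $\rho(\tau)=1-b\tau^2/2+o(\tau^2)$ at zero and $\rho(\tau)\log\tau\to0$ at infinity. If $T,z\to\infty$ and $(T\sqrt b/2\pi)e^{-z^2/2}\to a$, then $\mathbb P\{\max_{[0,T]}\le z\}\to e^{-a}$.

For the first two, see Azaïs and Wschebor (2009, Chapters 2–4). The third is Theorem 8.2.5 of Leadbetter et al. (1983).

Since $\|\partial_s^2h_s\|\le C$, the process $s\mapsto Q_{\mathrm G}h_s$ has a version with $C^1$ paths. Reparametrize $J$ by the arc length $\int\|\partial_sh_s\|\,\mathrm ds$. By Lemma 2.2, the speed on $J$ eventually lies in $[1/3,3]$, and the total length is $(1+o(1))L_n$. The correlation $\rho=\langle h_s,h_{s'}\rangle$ is nonnegative, because all $b_{k,p}(\lambda)$ are positive.

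For a lower bound, split $J$ into $M$ pieces of equal arc length and compare with the process whose pieces are independent. The first two facts give
$$\liminf_n\mathbb P\Big\{\max_JQ_{\mathrm G}h_s\le x_n\Big\}\ge(1-e^{-x}/M)^M$$
for every $M>e^{-x}$. The right-hand side tends to $\exp(-e^{-x})$ as $M\to\infty$.

For an upper bound, fix $\varepsilon\in(0,1/4)$, and let $\tau$ be the arc length between $s$ and $s'$. By (18) and the bound on $\|\partial_s^2h_s\|$, there is $\tau_0>0$ such that $1-\rho\ge(1-\varepsilon)\tau^2/2$ for $\tau\le\tau_0$. Lemma 2.1 gives $\rho\le Ce^{-c\tau}$.

There is also $\eta\in(0,1/2)$ such that, for large $n$, $\rho\le1-2\eta$ whenever $\tau\ge\tau_0$. Otherwise $\rho\to1$ along a sequence with $s\to\infty$ and with $|s-s'|$ bounded away from zero and infinity. This contradicts Lemma 2.2.

Choose $\gamma\in(0,\varepsilon/2]$ so small that $\gamma\sup_\tau C\tau^2e^{-c\tau}\le\eta$, and define the stationary correlation function
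$$\rho_+(\tau)=\frac{1-\eta}{1+\gamma\tau^2}+\eta\exp\Big(-\frac{(1-2\varepsilon)\tau^2}{2\eta}\Big).$$
For $\tau\le\tau_0$, we have $1-\rho_+\le(1-\varepsilon)\tau^2/2\le1-\rho$. For $\tau\ge\tau_0$, we have $(1+\gamma\tau^2)\rho\le1-\eta$. Thus $\rho\le\rho_+$ everywhere. Since $-\rho_+''(0)\ge1-2\varepsilon$, the first and third facts give
$$\limsup_n\mathbb P\Big\{\max_JQ_{\mathrm G}h_s\le x_n\Big\}\le\exp\big(-\sqrt{1-2\varepsilon}\,e^{-x}\big).$$
Letting $\varepsilon\downarrow0$ proves the Gumbel limit for $\max_JQ_{\mathrm G}h_s$.

*Step 2: the chi-square process.* Let $\mathbf h(\xi)\in\mathbb H_J$ be the function $s\mapsto Sh_s(\xi)$. Lemma 2.1 and (3) give
$$\int|\mathbf h|^2\mathrm d\mu\le CS^3,\qquad\int|\mathbf h|\,\mathrm d\mu\le CS\int e^{-c(A-|\xi|)_+-|\xi|/2}\,\mathrm d\xi\le CSe^{-cA}.$$
By Lemma A.1, $\mathcal D(Q_\infty\mathbf h,Q_{\mathrm G}\mathbf h)\le CS^4e^{-cA}\to0$. Since $\sup_J|W|=O_{\mathbb P}(\sqrt S)$, Lemma A.2 provides a coupling with
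$$\sup_J|Q_\infty h_s-Q_{\mathrm G}h_s|=O_{\mathbb P}(S^{-1/2})=o_{\mathbb P}(1/\ell_n).$$

A standardized $\chi^2_j$ variable has fourth cumulant $12/j$, so $\mathbb E(Q_\infty h)^4\le15\|h\|^4$. By (20) and Lemma 2.1,
$$\sup_{s\le A}|Q_\infty h_s|=O_{\mathbb P}(A^{1/4})=o_{\mathbb P}(\ell_n).$$
Hence $\sup_{s\le S}Q_\infty h_s$ has the same Gumbel limit.

*Step 3: the statistic.* Since $S\le s^*-D$ and $\ell_ne^{-cD}\to0$, Theorem 3.1(i) transfers the limit to $\sup_{s\le S}Q_nh_s$. By (20) and the isometry,
$$\sup_{S\le s\le S_n}|Q_nh_s|=O_{\mathbb P}(\sqrt D)=o_{\mathbb P}(\ell_n).$$
If $s_{p_n}(\Lambda_n)>S_n$, then $S_n=s^*$, and Theorem 3.1(ii) gives $\sup_{s\ge S_n}|Q_nh_s|=O_{\mathbb P}(1)$. With probability tending to one, neither range affects the maximum. ∎

**Proof of Proposition 3.1.** Theorem 3.2 holds along every sequence $p_n$, which gives the uniform convergence of the size.

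Under a fixed non-uniform law, Proposition 1.1 of AEG gives $\mathbb E\psi_1(X_1^\top X_2)>0$. By the law of large numbers for $U$-statistics, $q_n(1)/n$ has a positive limit. Since $\ell_n=O(\sqrt{\log\log n})$, the test is consistent.

Finally, let $f=f_n\le K$. For some $\varepsilon>0$ and all large $n$, we can choose $s$ with $\Delta:=\mathbb E_fQ_nh_s\ge(1+\varepsilon)\ell_n$. The integral operator $\mathcal T$ on $L^2(\nu)$ with kernel $h_s(x^\top y)$ has eigenvalues in $[0,1]$. Hence
$$\int(\mathcal Tf)^2f\,\mathrm d\nu\le K\int f\,\mathcal Tf\,\mathrm d\nu=\frac{K\Delta}{\sqrt N}.$$
Hoeffding's variance formula gives
$$\operatorname{Var}_f(Q_nh_s)\le K^2+\frac{2(n-2)K\Delta}{\sqrt N}\le K^2+3K\Delta.$$
Thus $Q_nh_s/\Delta\to1$ in probability. The critical value is $(1+o(1))\ell_n$, so the power tends to one. ∎
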